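\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[Convergence of the feedback for fractional impulsive systems]{A sharp M\"untz criterion for the convergence of the feedback control of fractional non-instantaneous impulsive evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, non-instantaneous impulses, fractional differential equation, M\"untz condition}
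\subjclass[2020]{93B05, 34K37, 34K45, 33E12, 30B60}

\begin{abstract}
Arora, Mohan and Dabas proposed a window-by-window feedback control for mild solutions of Caputo evolution equations of order $\frac12<\alpha<1$ with non-instantaneous impulses. We determine exactly when this control reaches its targets as its regularization parameter tends to zero. Let the generator be self-adjoint and negative definite, with compact resolvent and distinct eigenvalues $-\mu_n$, and let the nonlinearity and the impulses be bounded. The feedback converges for all data and all control operators with approximately controllable linear part if and only if either $\sum_n\mu_n^{-1/(2-\alpha)}<\infty$, or all impulses are instantaneous and the control windows have nondecreasing lengths. In every other case, for a generic smoothing self-adjoint control operator and suitable targets, the steering error of the linear equation is unbounded. The sufficiency extends to strictly convex reflexive Banach spaces with strictly convex dual, and separating the parameters of successive windows by a large enough power always restores convergence. For the fractional heat equation with a non-instantaneous impulse, the feedback converges on an interval and can diverge on a square.
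\end{abstract}
\maketitle

\section{Introduction}

Some interventions in an evolution process, such as the absorption of a drug, last too long to be treated as jumps. Hern\'andez and O'Regan \cite{HO} modeled them by non-instantaneous impulses, which prescribe the state on certain time intervals. A control then acts on the windows between these intervals. If the equation has a fractional time derivative with a fixed lower limit, the control used in one window continues to influence the later ones.

The usual constructive approach to approximate controllability rests on the regularized inverse $(\lambda\rI+\Phi\mathcal J)^{-1}$ of the controllability Gramian $\Phi$, where $\mathcal J$ is the duality mapping (Mahmudov \cite{Ma}). One builds a feedback from this operator and shows that the steering error vanishes as $\lambda\downarrow0$. For fractional diffusion, approximate controllability by interior controls was proved by Fujishiro and Yamamoto \cite{FY}, while obstructions to null controllability are given in \cite{LZ,CEM}. For impulsive fractional systems, one Gramian per window is used in \cite{GDT}, for instance.

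The closest work to ours is that of Arora, Mohan and Dabas \cite{AMD}; see \cite{AMD2} for orders between $1$ and $2$. Their control \cite[(4.1)]{AMD} aims at a target $\zeta_k$ at the end of the $k$th window, compensates for the memory of the earlier controls, and uses the same $\lambda$ on all windows. The proof of \cite[Theorem 4.3]{AMD} asserts that the terminal state converges to the last target. It extracts a weak limit of the earlier controls from a bound that contains the factor $\lambda^{-2}$. These controls are in general unbounded as $\lambda\downarrow0$, so the proof leaves open whether a later window can absorb their memory. We know of no work that decides this.

We answer the question for the system of \cite{AMD}, namely
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm D_{0,t}^{\alpha}x(t)&=\rA x(t)+\rB u(t)+f(t,x_{\rho(t,x_t)}),\quad t\in\textstyle\bigcup_{k=0}^m(\tau_k,t_{k+1}]\subset J=[0,T],\\
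x(t)&=h_k(t,x(t_k^-)),\quad t\in(t_k,\tau_k],\ k=1,\dots,m,\\
x_0&=\psi\in\mathfrak B,
\end{aligned}\right.
\end{equation}
where
\begin{itemize}
\item $\frac12<\alpha<1$, and $\rA$ generates a bounded compact $\mathrm C_0$-semigroup $\mathcal T(t)$ on a real separable reflexive Banach space $\X$, with $\X$ and $\X^*$ strictly convex,
\item $\rB\in\mathcal L(\UU,\X)$, where $\UU$ is a real separable Hilbert space,
\item $m\ge1$ and $0=t_0=\tau_0<t_1\le\tau_1<\dots<t_m\le\tau_m<t_{m+1}=T$, and $\ell_k=t_{k+1}-\tau_k$ is the length of the $k$th window,
\item $\mathfrak B$ is a phase space of histories $x_t=x(t+\cdot)$ and $\rho$ is a delay function, as in \cite{AMD}, while $f$ and the $h_k$ are bounded in the sense of Assumption \ref{ass}.
\end{itemize}
The answer involves one condition on the spectrum and one on the time schedule.
\begin{enumerate}
\item[(C1)] The eigenvectors of $\rA$ belonging to some eigenvalues $-\mu_n$, $0<\mu_1<\mu_2<\cdots$, span a dense subspace of $\X$, and
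$$\sum_n\mu_n^{-1/(2-\alpha)}<\infty.$$
\item[(C2)] For $k=1,\dots,m$ we have $t_k=\tau_k$ and $\ell_{k-1}\le\ell_k$.
\end{enumerate}
If the linear part is approximately controllable, each of these conditions makes the feedback converge (Theorem \ref{conv}). Our main result is that nothing more is possible when $-\rA$ is self-adjoint and positive definite. If both conditions fail, then for a generic smoothing self-adjoint $\rB$ and suitable targets the steering error is \emph{unbounded} as $\lambda\downarrow0$, even though $\rB$ is injective and $f$, $h_k$, $\psi$ vanish (Theorem \ref{div}). This disproves the convergence asserted in the proof of \cite[Theorem 4.3]{AMD}. It does not disprove the approximate controllability stated there. Indeed, we show that convergence is restored if the $k$th window uses the parameter $\lambda^{n^k}$ with $n$ large enough.

The exponent $1/(2-\alpha)$ comes from Dzhrbashyan's M\"untz--Sz\'asz theorem for Mittag-Leffler functions \cite{Dz}. Akopyan and Khachatryan \cite{AK} described the closed span on the half-line when the series converges, extending work on exponentials by Clarkson and Erd\H os \cite{CE} and Schwartz \cite{Sc}. Lemmas \ref{uniq} and \ref{muntz} belong to that theory, and we include proofs without claiming novelty for them. Completeness alone does not give divergence: for $\alpha=1$ the error operator studied below is bounded whatever the spectrum. The new step is Theorem \ref{gain}. By a duality argument in the spirit of Pick interpolation \cite{AM}, a uniform bound on the error would produce an entire function that acts as a time shift on the Mittag-Leffler kernels, and we show that no such function exists.

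Section \ref{pre} collects the preliminaries. Section \ref{lin} contains the estimates for the linear problem. Section \ref{semi} proves the convergence and divergence theorems, and Section \ref{app} applies them to fractional heat equations.

\section{Preliminaries}\label{pre}

Let $\mathcal T_\alpha(t)$ and $\widehat{\mathcal T}_\alpha(t)$ be the operators subordinated to $\mathcal T(t)$ as in \cite[Section 2]{AMD}, and put $K(t)=t^{\alpha-1}\widehat{\mathcal T}_\alpha(t)$. They are determined by the Laplace transforms
\begin{equation}\label{lap}
\int_0^\infty e^{-pt}K(t)\,\dd t=(p^\alpha\rI-\rA)^{-1},\qquad
\int_0^\infty e^{-pt}\mathcal T_\alpha(t)\,\dd t=p^{\alpha-1}(p^\alpha\rI-\rA)^{-1}.
\end{equation}
The families $\mathcal T_\alpha$ and $\widehat{\mathcal T}_\alpha$ are bounded and strongly continuous on $[0,\infty)$, and compact for $t>0$ \cite[Lemma 2.5]{AMD}. In particular $\|K(\cdot)\|\in\rL^2(J)$. After complexification, $(p^\alpha\rI-\rA)^{-1}=O(|p|^{-\alpha})$ in every sector $|\arg p|\le\vartheta$ with $\vartheta<\frac{\pi}{2\alpha}$. Inverting \eqref{lap} along the boundary of such a sector shows that $K$ is analytic in operator norm for $|\arg t|<\frac\pi{2\alpha}-\frac\pi2$ (cf.\ \cite[Chapter 3]{Ba}).

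We write $f^x(s)=f(s,x_{\rho(s,x_s)})$, $h^x_0=\psi(0)$ and $h_k^x=h_k(\tau_k,x(t_k^-))$ for $k\ge1$. All our results refer to the following notion of solution.

\begin{Def}[{\cite[Definition 2.6]{AMD}}]
A \emph{mild solution} of \eqref{sys} is a function $x$, piecewise continuous on $J$, which satisfies the last two lines of \eqref{sys} and, for $t\in(\tau_k,t_{k+1}]$ and $k=0,\dots,m$,
\begin{equation}\label{mild}
x(t)=\mathcal T_\alpha(t-\tau_k)h_k^x+\int_0^tK(t-s)[\rB u+f^x](s)\,\dd s-\int_0^{\tau_k}K(\tau_k-s)[\rB u+f^x](s)\,\dd s.
\end{equation}
\end{Def}

\subsection{Mittag-Leffler kernels}
Let $E_{\alpha,\beta}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\beta)$. For $\mu\in\mathbb C$ and $t,v>0$ put
$$\kappa_\mu(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\mu t^\alpha),\qquad
\omega(v)=\frac{\alpha\sin\alpha\pi}{\pi}\,\frac{v^{\alpha-1}}{v^{2\alpha}-2v^\alpha\cos\alpha\pi+1},$$
and let $\Sigma=\{\mu\ne0:|\arg\mu|<(2-\alpha)\pi/2\}$. We use the following classical facts.

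\begin{lem}\label{ML}
\begin{enumerate}
\item[(i)] For $\mu>0$, the function $\kappa_\mu$ is positive and has Laplace transform $(p^\alpha+\mu)^{-1}$.
\item[(ii)] $|E_{\alpha,\alpha}(-\mu)|$ is at most $C(1+|\mu|)e^{|\mu|^{1/\alpha}}$ on $\mathbb C$, at most $C(1+|\mu|)$ on $\Sigma$, and at most $C_\vartheta(1+|\mu|)^{-1}$ for $|\arg\mu|\le\vartheta<(2-\alpha)\pi/2$.
\item[(iii)] $\alpha E_{\alpha,1}(p^\alpha)=e^p-\int_0^\infty e^{-pv}\omega(v)\,\dd v$ for $p\ge0$. In particular $\int_0^\infty\omega=1-\alpha$.
\end{enumerate}
\end{lem}

Part (i) is the scalar case of subordination, and (ii) follows from \cite[Theorems 1.5 and 1.6]{Po}. Part (iii) is the Laplace inversion of $q^{\alpha-1}/(q^\alpha-1)$ with the contour collapsed onto the negative axis. By (i), $K(t)\varphi=\kappa_\mu(t)\varphi$ whenever $\rA\varphi=-\mu\varphi$ and $\mu>0$. By (i) and analyticity, the functions $\kappa_\mu$, $\mu>0$, are linearly independent on every interval. Replacing $p$ by $pt$ in (iii) and differentiating in $t$, we get, for $p,t>0$,
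\begin{equation}\label{split}
\alpha p^{\alpha-1}\kappa_{-p^\alpha}(t)=e^{pt}+r(pt),\qquad
0<r(s):=\int_0^\infty ve^{-sv}\omega(v)\,\dd v\le C\min\{s^{\alpha-1},s^{-\alpha-1}\}.
\end{equation}

For $w\in\rL^2(0,\infty)$ with bounded support, define
$$W[w](\mu)=\int_0^\infty w(t)\kappa_\mu(t)\,\dd t.$$
By Lemma \ref{ML}(ii), $W[w]$ is entire, has order at most $1/\alpha$, and is polynomially bounded on $\Sigma$. We call a sequence $\Lambda$ of positive numbers, strictly increasing to infinity, \emph{thick} if $\sum_{\mu\in\Lambda}\mu^{-1/(2-\alpha)}=\infty$.

\begin{lem}[cf.\ \cite{Dz}]\label{uniq}
Let $\Lambda$ be thick. An entire function $F$ which is polynomially bounded on $\Sigma$ and vanishes on $\Lambda$ is zero. Moreover, $\operatorname{span}\{\kappa_\mu:\mu\in\Lambda\}$ is dense in $\rL^2(0,\ell)$ for every $\ell\in(0,\infty)$.
\end{lem}

\begin{proof}
For large $n$, the function $F(z^{2-\alpha})(1+z)^{-n}$ is bounded and analytic in $\operatorname{Re}z>0$. Its zeros $\mu^{1/(2-\alpha)}$, $\mu\in\Lambda$, violate the Blaschke condition, so $F=0$. If $w\in\rL^2(0,\ell)$ is orthogonal to the span, it follows that $W[w]=0$. The Taylor coefficients of $W[w]$ show that the integrable function $t^{\alpha-1}w(t)$ annihilates all polynomials in $t^\alpha$. Hence $w=0$.
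\end{proof}

\subsection{Resolvent operator and assumptions}
Let $\mathcal J:\X\to\X^*$ be the duality mapping, so that $\langle x,\mathcal J[x]\rangle=\|x\|^2=\|\mathcal J[x]\|^2$. For $\ell,\lambda>0$ and $\phi\in\X^*$ set
$$\Phi(\ell)=\int_0^\ell K(s)\rB\rB^*K(s)^*\,\dd s,\qquad
\mathcal R(\lambda,\Phi(\ell))=(\lambda\rI+\Phi(\ell)\mathcal J)^{-1},\qquad g_\phi(t)=\rB^*K(t)^*\phi.$$
The map $\lambda\rI+\Phi(\ell)\mathcal J$ is a bijection of $\X$ \cite[Lemma 2.2]{Ma}. Its inverse is nonlinear in general, and we use no continuity property of it.

\begin{Ass}\label{ass}
\begin{enumerate}
\item[(H0)] If $g_\phi=0$ on $(0,T)$, then $\phi=0$.
\item[(H1)] $\sup_{t\ge0}\|\mathcal T(t)\|<\infty$, and $\mathcal T(t)$ is compact for $t>0$.
\item[(H2)] The functions $f^x$ are strongly measurable, and $\|f(t,\cdot)\|\le\gamma(t)$ on $\mathfrak B$ for some $\gamma\in\rL^2(J)$.
\item[(H3)] Each $h_k:[t_k,\tau_k]\times\X\to\X$ has bounded range and is continuous in $t$.
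\end{enumerate}
\end{Ass}

Condition (H0) is the approximate controllability of the linear system \cite[Remark 3.5]{AMD}, and (H1) is in force throughout. All four conditions follow from the hypotheses of \cite[Theorem 4.3]{AMD}. For the negative results we work in the following setting, which implies (H1).
\begin{enumerate}
\item[(H4)] $\X=\UU$ is an infinite-dimensional Hilbert space, and $-\rA$ is self-adjoint and positive definite with compact resolvent.
\end{enumerate}
Under (H4), condition (C1) fails exactly when the distinct eigenvalues of $-\rA$ form a thick sequence.

\section{Linear Control Problem}\label{lin}

We first prove three lemmas that bound the memory of a past control. We then show that no bound uniform in $\rB$ exists in the cases they leave out.

\begin{lem}[cf.\ \cite{AK}]\label{muntz}
Let $0<\mu_1<\mu_2<\cdots$ satisfy $\sum_n\mu_n^{-1/(2-\alpha)}<\infty$, and let $\ell>0$. There is a constant $C$ such that
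$$\|g\|_{\rL^2(0,\infty)}\le C\|g\|_{\rL^2(0,\ell)}\quad\text{for all }g\in\operatorname{span}\{\kappa_{\mu_n}\}.$$
\end{lem}

\begin{proof}
Let $g=\sum_{n\le N}c_n\kappa_{\mu_n}$. Its Laplace transform is $\hat g(p)=F(-p^\alpha)$, where $F(\mu)=\sum_n c_n/(\mu_n-\mu)$. Since $\alpha>\frac12$, $\hat g$ lies in the Hardy space $H^2$ of the right half-plane, so $g\in\rL^2(0,\infty)$. Normalize $\|g\|_{\rL^2(0,\infty)}=1$. The constants below do not depend on $g$ or $N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{m1}
|F(-p^\alpha)|\le(\operatorname{Re}p)^{-1/2},\qquad\operatorname{Re}p>0.
\end{equation}
Put $\beta=\frac{\alpha}{2-\alpha}<1$, $z_n=\mu_n^{1/(2-\alpha)}$, and
$$b(z)=\prod_{n\le N}\frac{z_n-z}{z_n+z},\qquad G(z)=z^{(1-\alpha)/\alpha}\,b(z)\,F(z^{2-\alpha}).$$
The function $G$ is analytic in $\operatorname{Re}z>0$ and continuous up to the boundary. It is $O(|z|^{\alpha+1/\alpha-3})$ at infinity, and $\alpha+\frac1\alpha-3<-\frac12$. Hence $G\in H^2$. For $z=\pm is$, $s>0$, we have $z^{2-\alpha}=-p^\alpha$ with $p=\mp is^{1/\beta}$. This substitution and Plancherel's theorem give $\int_{\mathbb R}|G(is)|^2\dd s=2\pi\beta$. Therefore
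\begin{equation}\label{m2}
|G(z)|\le(\operatorname{Re}z)^{-1/2},\qquad\operatorname{Re}z>0.
\end{equation}
If $|z_n-z|\ge cz_n$ for all $n$, then
\begin{equation}\label{m3}
|b(z)|^{-1}\le\prod_n\Big(1+\frac{2|z|}{cz_n}\Big)\le e^{C|z|}.
\end{equation}
This applies on any fixed nonreal ray from the origin, and on the arc $|z|^{2-\alpha}=\mu_1/2$.

Let $\mu_\pm$ be the points where the circle $|\mu|=\mu_1/2$ meets $\partial\Sigma$. On this circle $|(\mu-\mu_+)(\mu-\mu_-)F(\mu)|\le C$, by \eqref{m1} outside $\overline\Sigma$ and by \eqref{m2} and \eqref{m3} inside $\Sigma$. The maximum principle gives $|F(\mu)|\le C$ for $|\mu|\le\mu_1/4$. Together with \eqref{m2} and \eqref{m3}, this yields $|\hat g(p)|\le Ce^{C|p|^\beta}$ on the rays $\arg p=\pm3\pi/4$. We invert the Laplace transform along these rays. Since $\beta<1$, for each $\epsilon>0$ we obtain
\begin{equation}\label{m4}
|g(t)|\le C_\epsilon/|t|\qquad\text{for }|t|\ge\epsilon,\ |\arg t|\le\pi/8.
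\end{equation}

Suppose that normalized functions $g_j$ satisfy $\|g_j\|_{\rL^2(0,\ell)}\to0$. By \eqref{m4} and Montel's theorem, a subsequence converges locally uniformly in $|\arg t|<\pi/8$. The limit vanishes on $(0,\ell)$, hence everywhere. By \eqref{m4} and dominated convergence, this subsequence also tends to zero in $\rL^2(\ell,\infty)$, which contradicts the normalization.
\end{proof}

\begin{lem}\label{obs}
Let $0<\ell<T$. There are $\theta\in(0,1]$, depending only on $\alpha,\ell,T$, and a constant $C$ such that
\begin{equation}\label{hol}
\|g_\phi\|_{\rL^2(0,T;\UU)}\le C\|g_\phi\|_{\rL^2(0,\ell;\UU)}^{\theta}\|\phi\|^{1-\theta},\qquad\phi\in\X^*.
\end{equation}
Under (C1), one can take $\theta=1$.
\end{lem}

\begin{proof}
Let $\|\phi\|=1$ and $I=[\ell/2,\ell]$. Fix an open rectangle $\mathcal D\supset[\ell/2,T]$ whose closure lies in the sector $|\arg t|<\frac\pi{2\alpha}-\frac\pi2$. The function $g_\phi$ is analytic on $\mathcal D$, and it and its derivative are bounded there independently of $\phi$. Hence
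$$\sup_I\|g_\phi\|^2\le|I|^{-1}\|g_\phi\|_{\rL^2(I)}^2+2\|g_\phi\|_{\rL^2(I)}\|g_\phi'\|_{\rL^2(I)}\le C\|g_\phi\|_{\rL^2(I)}.$$
The harmonic measure of $I$ in $\mathcal D\setminus I$ has a lower bound $\theta_1>0$ on $(\ell,T]$. The two-constants theorem, applied to the subharmonic function $\log\|g_\phi\|$, gives $\sup_{[\ell,T]}\|g_\phi\|\le C\sup_I\|g_\phi\|^{\theta_1}$. As $\|g_\phi\|_{\rL^2(0,\ell)}\le C$, we get \eqref{hol} with $\theta=\theta_1/2$.

Now assume (C1), and let $\{v_i\}$ be an orthonormal basis of $\UU$. Approximating $\rB v_i$ by finite sums of eigenvectors, we see that $(g_\phi(t),v_i)=\langle K(t)\rB v_i,\phi\rangle$ is a limit in $\rL^2(0,T)$ of elements of $\operatorname{span}\{\kappa_{\mu_n}\}$. Apply Lemma \ref{muntz} to these elements, pass to the limit, square, and sum over $i$.
\end{proof}

The next identity replaces the semigroup law. Other functional equations for fractional resolvent families are given in \cite{LP,ALM}, and the double Laplace transform is the usual tool for proving them. We write $\omega_a(t)=a^{-1}\omega(t/a)$.

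\begin{lem}\label{add}
For $t,a>0$,
\begin{equation}\label{addf}
K(t+a)=\alpha\mathcal T_\alpha(a)K(t)+\int_0^t\omega_a(t-s)K(s)\,\dd s-\int_0^a\omega_{a-s}(t)K(s)\,\dd s.
\end{equation}
\end{lem}

\begin{proof}
Both sides are strongly continuous on $(0,\infty)^2$, so it suffices to compare their integrals against $e^{-pt-qa}$ for $q>p>0$. By Lemma \ref{ML}(iii), the transform of the positive function $\omega_a(t)$ is
$$\Omega=\int_0^\infty e^{-qa}\big(e^{pa}-\alpha E_{\alpha,1}(p^\alpha a^\alpha)\big)\dd a=\frac1{q-p}-\frac{\alpha q^{\alpha-1}}{q^\alpha-p^\alpha}.$$
In particular, all the integrals converge absolutely. Put $Z=(p^\alpha\rI-\rA)^{-1}-(q^\alpha\rI-\rA)^{-1}$. The left side of \eqref{addf} has transform $Z/(q-p)$. By \eqref{lap} and the resolvent identity, the first term on the right has transform $\alpha q^{\alpha-1}Z/(q^\alpha-p^\alpha)$. The last two terms are convolutions, in $t$ and in $a$ respectively, and together they have transform $\Omega Z$.
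\end{proof}

We turn to the lower bound. Assume (H4), and consider two windows of lengths $l_0,l_1>0$ separated by an impulse of duration $d\ge0$. For self-adjoint $\rB$, put $a=d+l_1$, $\Psi_i=\Phi(l_i)$ and
\begin{equation}\label{Pi}
\begin{gathered}
N=\int_0^{l_0}[K(s+a)-K(s+d)]\rB^2K(s)\,\dd s,\\
\Pi_\lambda(\rB)=\lambda(\lambda\rI+\Psi_1)^{-1}N(\lambda\rI+\Psi_0)^{-1}.
\end{gathered}
\end{equation}
We shall see that $\Pi_\lambda(\rB)$ maps the target of the first window to the error at the end of the second. Note that $\Pi_{\epsilon^2}(\epsilon\rB)=\Pi_1(\rB)$. For $\alpha=1$ we would have $N=(\mathcal T(a)-\mathcal T(d))\Psi_0$, and hence $\|\Pi_\lambda(\rB)\|\le2$.

\begin{theorem}\label{gain}
Assume (H4), and suppose that $d>0$ or $l_1<l_0$. Let $\Lambda$ be a thick sequence of eigenvalues of $-\rA$, with unit eigenvectors $\varphi_\mu$, $\mu\in\Lambda$. For every $C_0>0$ there are a finite set $S\subset\Lambda$ and a self-adjoint $\rB$ with range in $\X_S=\operatorname{span}\{\varphi_\mu:\mu\in S\}$ such that $\|\Pi_1(\rB)\|>C_0$.
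\end{theorem}

\begin{proof}
Suppose instead that $\|\Pi_1(\rB)\|\le C_0$ for all such $S$ and $\rB$. Taking alternate terms, split $\Lambda$ into disjoint thick sequences $\Lambda_0$ and $\Lambda_1$. Let $V_i$ be the real span of $\{\kappa_\mu:\mu\in\Lambda_i\}$. Write $(g,h)_i=\int_0^{l_i}gh$ and $Dg(s)=g(s+a)-g(s+d)$. By Lemma \ref{uniq}, $V_i$ is dense in $\rL^2(0,l_i)$.

\medskip\noindent\textbf{Step (1):} \emph{There are real numbers $b^0_\mu,b^1_\mu$, $\mu\in\Lambda$, such that the linear maps $Y_i$ on $V_0+V_1$ given by $Y_i\kappa_\mu=b^i_\mu\kappa_\mu$ satisfy}
\begin{equation}\label{pick}
(Dg_1,g_0)_0\le(Y_0(g_0+g_1),g_0)_0+(Y_1(g_0+g_1),g_1)_1,\qquad g_0\in V_0,\ g_1\in V_1.
\end{equation}

Fix a finite nonempty $S\subset\Lambda$, a real positive semidefinite matrix $Q=(Q_{\mu\nu})_{\mu,\nu\in S}$, and weights $\delta_\mu>0$. Let $S_i=S\cap\Lambda_i$ and $\phi_i=\sum_{\mu\in S_i}\delta_\mu\varphi_\mu$. Take for $\rB$ the nonnegative square root of the matrix $(Q_{\mu\nu}/(\delta_\mu\delta_\nu))$ on $\X_S$, extended by zero. Then
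\begin{align*}
(N\phi_0,\phi_1)&=\sum_{\mu\in S_1,\,\nu\in S_0}Q_{\mu\nu}(D\kappa_\mu,\kappa_\nu)_0=:\mathcal N(Q),\\
\delta_\mu(\Psi_i\phi_i,\varphi_\mu)&=\sum_{\nu\in S_i}Q_{\mu\nu}(\kappa_\mu,\kappa_\nu)_i=:\varrho^i_\mu(Q),\qquad\mu\in S.
\end{align*}
The right sides are linear in $Q$ and do not involve the weights. Our supposition gives
\begin{align*}
\mathcal N(Q)&\le C_0\|(\rI+\Psi_0)\phi_0\|\,\|(\rI+\Psi_1)\phi_1\|\le C_0\sum_{i=0}^1\big(\|\phi_i\|^2+\|\Psi_i\phi_i\|^2\big)\\
&=C_0\sum_{\mu\in S}\Big(\delta_\mu^2+\delta_\mu^{-2}\big(\varrho^0_\mu(Q)^2+\varrho^1_\mu(Q)^2\big)\Big).
\end{align*}
Taking the infimum over the weights, we find
$$\mathcal N(Q)\le2C_0\sum_{i,\mu}|\varrho^i_\mu(Q)|=\max_{|b^i_\mu|\le2C_0}\ \sum_{i,\mu}b^i_\mu\varrho^i_\mu(Q).$$
Apply the minimax theorem on the product of this cube and the compact convex set $\{Q\ge0:\operatorname{tr}Q=1\}$. It gives one choice of $b^i_\mu\in[-2C_0,2C_0]$ for which $\mathcal N(Q)\le\sum b^i_\mu\varrho^i_\mu(Q)$ holds for all $Q\ge0$. For $Q_{\mu\nu}=c_\mu c_\nu$, this is \eqref{pick} with $g_i=\sum_{\mu\in S_i}c_\mu\kappa_\mu$. Now let $S$ increase to $\Lambda$ and take a diagonal subsequence along which every $b^i_\mu$ converges.

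\medskip\noindent\textbf{Step (2):} \emph{On $V_1$, the map $Y_1$ is multiplication by a constant $b\ge0$.}

With $g_0=0$, \eqref{pick} says that $(Y_1g,g)_1\ge0$ on $V_1$. Thus $b^1_\mu\ge0$ for $\mu\in\Lambda_1$, and $\mathcal C=(Y_1-\rI)(Y_1+\rI)^{-1}$ is a contraction of $V_1$ in the norm of $\rL^2(0,l_1)$. It extends to a contraction of $\rL^2(0,l_1)$ and of its complexification, where we extend $(\cdot,\cdot)_1$ bilinearly. For $v,w\in\rL^2(0,l_1)$, consider
$$(w,\mathcal C\kappa_\mu)_1(v,\kappa_\mu)_1-(v,\mathcal C\kappa_\mu)_1(w,\kappa_\mu)_1=\big(W[\mathcal C^*w]W[v]-W[\mathcal C^*v]W[w]\big)(\mu).$$
This function vanishes on $\Lambda_1$, where $\kappa_\mu$ is an eigenvector of $\mathcal C$. By Lemma \ref{uniq} it vanishes on $\mathbb C$. Since $\kappa_\mu\ne0$, it follows that $\mathcal C\kappa_\mu=c(\mu)\kappa_\mu$ for every $\mu\in\mathbb C$, with $|c(\mu)|\le1$. Near any point we have $c=W[\mathcal C^*w]/W[w]$ for some $w$ with nonvanishing denominator, so $c$ is entire. By Liouville's theorem $c$ is constant. Hence $(b^1_\mu-1)/(b^1_\mu+1)$, and so $b^1_\mu$, is constant on $\Lambda_1$.

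\medskip\noindent\textbf{Step (3):} \emph{There is an entire function $\xi$ of order at most $1/\alpha$ with the following property. For each $w=g_0\chi_{(0,l_0)}$ with $g_0\in V_0$, there is $v\in\rL^2(0,l_1)$ such that}
\begin{equation}\label{shift}
W[D^*w-v]=\xi\,W[w]\ \text{ on }\mathbb C,\qquad\text{where }D^*w(t)=w(t-a)-w(t-d).
\end{equation}
Here $v$ and $w$ are extended by zero to the real line.

Fix $g_0$. By \eqref{pick} and Step (2),
$$((D-Y_0)g_1,g_0)_0\le(Y_0g_0,g_0)_0+(Y_1g_0,g_1)_1+b\,(g_1,g_1)_1.$$
The left side is linear in $g_1\in V_1$, and the right side is bounded on the unit ball of $\rL^2(0,l_1)$. So the left side equals $(g_1,v)_1$ for some $v\in\rL^2(0,l_1)$. Taking $g_1=\kappa_\mu$, we obtain
$$W[D^*w-v](\mu)=b^0_\mu\,W[w](\mu),\qquad\mu\in\Lambda_1.$$
If $(\tilde w,\tilde v)$ is another such pair, then $W[D^*w-v]W[\tilde w]=W[D^*\tilde w-\tilde v]W[w]$ on $\Lambda_1$, and hence on $\mathbb C$ by Lemma \ref{uniq}. The meromorphic function $\xi=W[D^*w-v]/W[w]$ is therefore the same for all $w\ne0$. As $V_0$ is dense in $\rL^2(0,l_0)$, the denominators have no common zero, so $\xi$ is entire. An entire quotient of entire functions of order at most $1/\alpha$ has order at most $1/\alpha$.

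\medskip\noindent\textbf{Step (4):} \emph{The case $d>0$ is impossible.}

Put $\sigma(p)=e^{ap}-e^{dp}$ and $\eta(p)=\xi(-p^\alpha)-\sigma(p)$. For $p>0$, formula \eqref{split} gives
$$\alpha p^{\alpha-1}W[w](-p^\alpha)=\mathcal E[w](p)+\mathcal F[w](p),\quad
\mathcal E[w](p)=\int w(t)e^{pt}\dd t,\quad\mathcal F[w](p)=\int w(t)r(pt)\,\dd t.$$
This holds for any $w\in\rL^2(0,\infty)$ with bounded support, and $\mathcal F[w](p)=O(p^{\alpha-1})$. We also have $\mathcal E[D^*w]=\sigma\,\mathcal E[w]$ and $\mathcal E[v]=O(e^{l_1p})$. So \eqref{shift} becomes
\begin{equation}\label{eta}
\eta(p)\big(\mathcal E[w](p)+\mathcal F[w](p)\big)=-\sigma(p)\mathcal F[w](p)+O(e^{l_1p}),\qquad p\to+\infty.
\end{equation}
From now on take $w=\kappa_\nu\chi_{(0,l_0)}$ with $\nu\in\Lambda_0$. Then
\begin{equation}\label{asy}
\mathcal E[w](p)\sim\kappa_\nu(l_0)\frac{e^{l_0p}}p,\qquad\mathcal F[w](p)\sim c_\alpha p^{-\alpha},\qquad
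c_\alpha=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}r(s)\,\dd s.
\end{equation}
The second relation follows from the substitution $s=pt$ and dominated convergence, and $0<c_\alpha<\infty$ by \eqref{split}. So far $d\ge0$ was arbitrary.

If $d>0$, then $a>l_1$, and \eqref{eta} and \eqref{asy} give
$$\lim_{p\to+\infty}p^{\alpha-1}e^{(l_0-a)p}\,\eta(p)=-\frac{c_\alpha}{\kappa_\nu(l_0)}.$$
The left side does not depend on $\nu\in\Lambda_0$. But $\kappa_\nu(l_0)$ is positive and tends to zero as $\nu\to\infty$, by Lemma \ref{ML}. This is a contradiction.

\medskip\noindent\textbf{Step (5):} \emph{The case $d=0$, $l_1<l_0$ is impossible.}

Now $a=l_1$, and \eqref{eta} and \eqref{asy} give
\begin{equation}\label{decay}
\eta(p)=O\big(pe^{-(l_0-l_1)p}\big),\qquad p\to+\infty.
\end{equation}
By Lemma \ref{ML}(ii), the function $H(\mu)=\Gamma(\alpha)^{-1}\int_0^\infty s^{\alpha-1}\kappa_\mu(s)\,\dd s$ is analytic in $\Sigma$. By scaling, it equals $H(1)\mu^{1/\alpha-2}$ for $\mu>0$, and hence on all of $\Sigma$. Since $H(1)>0$, it has no zeros. For $e^{i\vartheta}\in\Sigma$, the substitution $t=R^{-1/\alpha}s$ and dominated convergence give
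$$R^{2-1/\alpha}\,W[w](Re^{i\vartheta})\longrightarrow H(e^{i\vartheta})\ne0,\qquad R\to\infty.$$
By \eqref{shift}, $\xi$ is therefore polynomially bounded on each ray in $\Sigma$. On the rays $\arg p=\pm3\pi/4$ we have $-p^\alpha\in\Sigma$ and $|\sigma(p)|\le2$, so $\eta$ is polynomially bounded on them.

The function $\eta$ has order at most $1$ in $|\arg p|\le3\pi/4$. Apply the Phragm\'en--Lindel\"of theorem in the two sectors $0\le\pm\arg p\le3\pi/4$, using \eqref{decay} on their common side. It shows that $\eta_1(p)=\eta(p)(1+p)^{-n}$ is bounded in $|\arg p|\le3\pi/4$ for some $n$.

Thus $G(z)=\eta_1(z^{3/2})$ is bounded in $\operatorname{Re}z\ge0$, and by \eqref{decay} it decays faster than any exponential on the positive axis. For each $j\ge1$, the Phragm\'en--Lindel\"of theorem, applied first in the two quadrants and then in the half-plane, gives $|e^{jz}G(z)|\le\sup|G|$. Hence $G=0$. This means that $\xi(-p^\alpha)=e^{l_1p}-1$ for $p>0$, and so $\xi(-s)\sim l_1s^{1/\alpha}$ as $s\downarrow0$. No entire function behaves in this way, because $1<1/\alpha<2$.
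\end{proof}

\section{Convergence of the Feedback for the Semilinear Impulsive System}\label{semi}

Fix targets $\zeta_0,\dots,\zeta_m\in\X$ and parameters $\lambda_0,\dots,\lambda_m>0$. The feedback control vanishes outside the windows, and on them it is
\begin{equation}\label{ctrl}
u(t)=\rB^*K(t_{k+1}-t)^*\mathcal J\big[\mathcal R(\lambda_k,\Phi(\ell_k))p_k\big],\qquad t\in[\tau_k,t_{k+1}),
\end{equation}
where
\begin{align*}
p_k&=q_k-y_k(t_{k+1})+y_k(\tau_k),\qquad y_k(t)=\int_0^{\tau_k}K(t-s)\rB u(s)\,\dd s,\\
q_k&=\zeta_k-\mathcal T_\alpha(\ell_k)h_k^x-\int_0^{t_{k+1}}K(t_{k+1}-s)f^x(s)\,\dd s+\int_0^{\tau_k}K(\tau_k-s)f^x(s)\,\dd s.
\end{align*}
For $\lambda_0=\dots=\lambda_m=\lambda$, this is the control \cite[(4.1)]{AMD}. A mild solution with the control \eqref{ctrl} will be called a \emph{closed-loop solution}. Substituting \eqref{ctrl} in \eqref{mild}, we see that its errors are
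\begin{equation}\label{err}
z_k:=\zeta_k-x(t_{k+1})=\lambda_k\mathcal R(\lambda_k,\Phi(\ell_k))p_k.
\end{equation}

\begin{rem}
We do not study the existence of closed-loop solutions. For a common parameter this is the subject of \cite[Theorem 4.2]{AMD}. When $f=0$, formulas \eqref{mild} and \eqref{ctrl} determine a unique closed-loop solution, one window after another.
\end{rem}

\begin{theorem}\label{conv}
Assume (H0)--(H3), and let $\theta$ be the exponent of Lemma \ref{obs} for $\ell=\min_k\ell_k$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] (C1) is satisfied and $\lambda_k=\lambda$ for all $k$;
\item[(ii)] (C2) is satisfied and $\lambda_k=\lambda$ for all $k$;
\item[(iii)] $\lambda_k=\lambda^{n^k}$ for a fixed $n\ge1/\theta$.
\end{enumerate}
Then every family $x^\lambda$ of closed-loop solutions satisfies $x^\lambda(t_{k+1})\to\zeta_k$ as $\lambda\downarrow0$, for $k=0,\dots,m$.
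\end{theorem}

\begin{proof}
\textbf{Step (1):} \emph{An energy estimate.} For $\chi\in\X$ define the $\lambda$-dependent norm
$$[\chi]_k=\sup\big\{\langle\chi,\phi\rangle:\|\phi\|^2+\lambda_k^{-1}\|g_\phi\|_{\rL^2(0,\ell_k;\UU)}^2\le1\big\}\le\|\chi\|.$$
From this definition and Lemma \ref{obs},
\begin{equation}\label{reach}
\Big[\int_0^bK(s)\rB v(s)\,\dd s\Big]_k\le
\begin{cases}
\lambda_k^{1/2}\|v\|_{\rL^2(0,b;\UU)},&b\le\ell_k,\\
C\lambda_k^{\theta/2}\|v\|_{\rL^2(0,b;\UU)},&b\le T.
\end{cases}
\end{equation}
By (H0) and \eqref{hol}, the integrals with $b=\ell_k$ are dense in $\X$. Since $[\cdot]_k\le\|\cdot\|$, it follows that $[\cdot]_k\to0$ uniformly on compact sets as $\lambda\downarrow0$.

The function $K$ is norm continuous on $(0,T]$, has compact values, and has square integrable norm. Approximating it by step functions shows that $F\mapsto\int_0^tK(t-s)F(s)\,\dd s$ is compact from $\rL^2(J;\X)$ to $\X$. By (H2), (H3) and the compactness of $\mathcal T_\alpha(\ell_k)$, the vectors $q_k$ thus stay in a compact set independent of $\lambda$. Hence $[q_k]_k\to0$.

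Put $\varepsilon_k^2=\|z_k\|^2+\lambda_k\|u\|_{\rL^2(\tau_k,t_{k+1};\UU)}^2$ and $\phi=\mathcal J[z_k]$. As $\mathcal J$ is homogeneous, \eqref{ctrl} and \eqref{err} give $u(t)=\lambda_k^{-1}g_\phi(t_{k+1}-t)$ on the $k$th window, and $z_k+\lambda_k^{-1}\Phi(\ell_k)\phi=p_k$. Pairing the last identity with $\phi$, we get
$$\varepsilon_k^2=\|\phi\|^2+\lambda_k^{-1}\|g_\phi\|_{\rL^2(0,\ell_k;\UU)}^2=\langle p_k,\phi\rangle\le[p_k]_k\,\varepsilon_k.$$
Consequently
\begin{equation}\label{en}
\varepsilon_k\le o(1)+[y_k(t_{k+1})]_k+[y_k(\tau_k)]_k.
\end{equation}
Since $y_0=0$, we have $\varepsilon_0\to0$. It remains to show that $\varepsilon_k\to0$ for $k\ge1$.

\medskip\noindent\textbf{Step (2):} \emph{Cases (i) and (iii).} By \eqref{reach} and \eqref{en},
$$\varepsilon_k\le o(1)+C\lambda_k^{\theta/2}\|u\|_{\rL^2(0,\tau_k;\UU)}\le o(1)+C\sum_{j<k}\big(\lambda_k^\theta/\lambda_j\big)^{1/2}\varepsilon_j.$$
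In case (i) we take $\theta=1$. In both cases $\lambda_k^\theta\le\lambda_j$ for $j<k$ and $\lambda<1$, so the claim follows by induction.

\medskip\noindent\textbf{Step (3):} \emph{Case (ii).} Here $\tau_k=t_k$. Let $y(t)=\int_0^tK(t-s)\rB u(s)\,\dd s$. We prove by induction that
\begin{equation}\label{ind}
\varepsilon_k\to0\qquad\text{and}\qquad\sup_{0\le t\le t_{k+1}}[y(t)]_k\to0.
\end{equation}
By \eqref{reach},
\begin{equation}\label{own}
[y(t)-y_k(t)]_k\le\varepsilon_k\qquad\text{for }t_k\le t\le t_{k+1}.
\end{equation}
This settles $k=0$. Assume \eqref{ind} for all indices less than $k$. Since $\ell_{k-1}\le\ell_k$, we have $[\cdot]_k\le[\cdot]_{k-1}$, and so $\sup_{t\le t_k}[y(t)]_k\to0$. For $0<a\le\ell_k$, apply \eqref{addf} to $\rB u(t_k-t)$ and integrate over $t\in(0,t_k)$. By Fubini's theorem,
\begin{equation}\label{three}
y_k(t_k+a)=\alpha\mathcal T_\alpha(a)y(t_k)+\int_0^{t_k}\omega_a(s)y(t_k-s)\,\dd s-\int_0^aK(s)\rB v(a-s)\,\dd s,
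\end{equation}
where $v(s)=\int_0^{t_k}\omega_s(t)u(t_k-t)\,\dd t$. We show that each term on the right tends to zero in $[\cdot]_k$, uniformly in $a$.

By \eqref{mild}, $y(t_{j+1})-y(t_j)=q_j-z_j$. So $y(t_k)$ is within $o(1)$ of a fixed compact set. By strong continuity the same is true of $\mathcal T_\alpha(a)y(t_k)$, uniformly in $a$, which handles the first term. The second term has norm at most $(1-\alpha)\sup_{t\le t_k}[y(t)]_k$. For the third, extend $u$ by zero to negative times, so that $v(s)=\int_0^\infty\omega(r)u(t_k-rs)\,\dd r$. Minkowski's inequality gives
$$\|v\|_{\rL^2(0,\infty;\UU)}\le\|u\|_{\rL^2(0,t_k;\UU)}\int_0^\infty r^{-1/2}\omega(r)\,\dd r,$$
and the last integral is finite because $\alpha>\frac12$. By \eqref{reach}, the third term has norm at most $C\sum_{j<k}\varepsilon_j$.

Hence $\sup_{t_k\le t\le t_{k+1}}[y_k(t)]_k\to0$. Now \eqref{en} and \eqref{own} give \eqref{ind} for the index $k$.
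\end{proof}

For the converse, assume (H4) and fix an orthonormal basis $\{e_i\}$ with $\rA e_i=-\nu_ie_i$. Let $\mathscr K$ be the space of \emph{smoothing} self-adjoint operators, that is, those for which
$$\sum_{i,j}(\nu_i\nu_j)^n(\rB e_i,e_j)^2<\infty,\qquad n=0,1,2,\dots.$$
The square roots of these sums make $\mathscr K$ a Fr\'echet space. It embeds continuously in $\mathcal L(\X)$, and the finite symmetric matrices are dense in it.

\begin{theorem}\label{div}
Assume (H4), and suppose that the distinct eigenvalues $\mu_n$ of $-\rA$ satisfy $\sum_n\mu_n^{-1/(2-\alpha)}=\infty$. Let $k\in\{1,\dots,m\}$ be such that $t_k<\tau_k$ or $\ell_k<\ell_{k-1}$. Take $f=0$, $\psi=0$, all $h_j=0$, and $\zeta_j=0$ for $j\ne k-1$.

Then every $\rB$ in a dense $G_\delta$ subset of $\mathscr K$ is injective, satisfies (H0), and has the following property. For any fixed $c_0,\dots,c_m>0$, the closed-loop solutions with $\lambda_j=c_j\lambda$ satisfy
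$$\limsup_{\lambda\downarrow0}\|x^\lambda(t_{k+1})-\zeta_k\|=\infty$$
for all $\zeta_{k-1}$ in a dense $G_\delta$ subset of $\X$.
\end{theorem}

\begin{proof}
We use \eqref{Pi} with $l_0=\ell_{k-1}$, $l_1=\ell_k$ and $d=\tau_k-t_k$. The sets
$$\mathscr G_n=\{\rB\in\mathscr K:\|\Pi_\lambda(\rB)\|>n\text{ for some }\lambda\in(0,1/n)\}$$
are open. To see that they are dense, let $\rB_0$ be a finite symmetric matrix. The eigenvalues larger than all those involved in $\rB_0$ form a thick sequence $\Lambda$. Choose the vectors $\varphi_\mu$ among the $e_i$, and let $S$ and $\rB_1$ be given by Theorem \ref{gain} with $C_0=n$. For $\rB=\rB_0+\epsilon\rB_1$, the space $\X_S$ reduces $\rB$ and $K(t)$, and $\rB=\epsilon\rB_1$ on it. Therefore
$$\|\Pi_{\epsilon^2}(\rB_0+\epsilon\rB_1)\|\ge\|\Pi_{\epsilon^2}(\epsilon\rB_1)\|=\|\Pi_1(\rB_1)\|>n.$$
Letting $\epsilon\downarrow0$ proves the density.

The sets $\{\rB\in\mathscr K:\operatorname{dist}(e_i,\operatorname{Ran}\rB)<1/n\}$ are also open. They are dense, because a finite symmetric matrix can be enlarged to include the index $i$ and then made invertible by a small symmetric perturbation. By Baire's theorem, the intersection of all these sets and all the $\mathscr G_n$ is a dense $G_\delta$. Fix $\rB$ in it. It is self-adjoint with dense range, so it is injective. Each $K(t)$ is injective by Lemma \ref{ML}(i), and (H0) follows.

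For our data, $u=0$ before $\tau_{k-1}$ and $p_{k-1}=\zeta_{k-1}$. Hence \eqref{ctrl} gives $p_k=-N(c_{k-1}\lambda\rI+\Psi_0)^{-1}\zeta_{k-1}$, and by \eqref{err},
$$x^\lambda(t_{k+1})=c_kP_1\Pi_\lambda(\rB)P_0\,\zeta_{k-1},\qquad P_i=(\lambda\rI+\Psi_i)(c_{k-1+i}\lambda\rI+\Psi_i)^{-1}.$$
We have $\|P_i^{-1}\|\le\max\{1,c_{k-1+i}\}$. So $\|P_1\Pi_\lambda(\rB)P_0\|\to\infty$ along a sequence $\lambda\downarrow0$, and the Banach--Steinhaus theorem completes the proof.
\end{proof}

Theorems \ref{conv} and \ref{div} together give the classification.

\begin{theorem}\label{main}
Assume (H4), fix the times $t_k,\tau_k$, and let $\lambda_0=\dots=\lambda_m=\lambda$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $\rB$, $f$, $h_k$ satisfying (H0), (H2), (H3), and all $\psi$ and $\zeta_0,\dots,\zeta_m$, every family of closed-loop solutions satisfies $x^\lambda(t_{k+1})\to\zeta_k$ as $\lambda\downarrow0$, for $k=0,\dots,m$.
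\item[(b)] For $f=0$, $h_k=0$, $\psi=0$, every injective $\rB\in\mathscr K$ and all targets, the states $x^\lambda(t_{k+1})$, $k=0,\dots,m$, remain bounded as $\lambda\downarrow0$.
\item[(c)] The distinct eigenvalues of $-\rA$ satisfy $\sum_n\mu_n^{-1/(2-\alpha)}<\infty$, or all impulses are instantaneous and $\ell_0\le\ell_1\le\dots\le\ell_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
An injective $\rB\in\mathscr K$ satisfies (H0), so (a) implies (b). Theorem \ref{div} shows that (b) implies (c), and Theorem \ref{conv}(i) and (ii) show that (c) implies (a).
\end{proof}

\begin{rem}
The systems in Theorem \ref{div} satisfy all the hypotheses of \cite[Theorem 4.3]{AMD}. If $t_m<\tau_m$, we may take $k=m$, and then the terminal state $x^\lambda(T)$ is unbounded. Fixed ratios between the parameters do not help, whereas the powers in Theorem \ref{conv}(iii) do. Our proof gives no rate of divergence. When (c) fails, it also does not decide the behavior of a prescribed operator $\rB$, such as one of finite rank.
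\end{rem}

\section{Application}\label{app}

\begin{Ex}
On $\Omega=(0,\pi)^n$, consider the fractional heat equation
\begin{equation}\label{heat}
\left\{
\begin{aligned}
{}^C\mathrm D^\alpha_{0,t}z&=\Delta z+\int_\Omega\mathsf k(\cdot,\xi)u(t,\xi)\,\dd\xi+f(t,z_{\rho(t,z_t)}),&&t\in\textstyle\bigcup_k(\tau_k,t_{k+1}],\\
z(t)&=h_k(t,z(t_k^-)),&&t\in(t_k,\tau_k],
\end{aligned}\right.
\end{equation}
with Dirichlet boundary conditions and $z_0=\psi$. Let $\UU=\rL^2(\Omega)$, let the kernel $\mathsf k$ be continuous on $\overline\Omega\times\overline\Omega$, and assume (H2), (H3) and $t_m<\tau_m$. We use the feedback \eqref{ctrl} with a common parameter $\lambda$.
\end{Ex}

\noindent\textbf{Step 1:} \emph{Convergence on an interval.} Let $n=1$ and $\X=\rL^p(0,\pi)$ with $1<p<\infty$. This includes the state spaces of \cite[Section 5]{AMD}. The heat semigroup is contractive and compact, the functions $\sin j\xi$ span a dense subspace, and $\sum_jj^{-2/(2-\alpha)}<\infty$. Thus (C1) holds. By Theorem \ref{conv}, the feedback converges for every kernel satisfying (H0), whatever the impulse times.

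\medskip\noindent\textbf{Step 2:} \emph{Divergence on a square or a cube.} Let $n\ge2$ and $\X=\rL^2(\Omega)$. Every prime $q\equiv1\pmod4$ is a sum of two positive squares, so $q+n-2$ is an eigenvalue of $-\Delta$. The reciprocals of these primes have a divergent sum, and $1/(2-\alpha)<1$. Hence the distinct eigenvalues form a thick sequence. The operators in $\mathscr K$ have symmetric $\mathrm C^\infty$ kernels, since their sine coefficients decay rapidly. By Theorem \ref{div}, there are a smooth symmetric kernel, defining an injective operator, and an intermediate target $\zeta_{m-1}$ such that, with all other data equal to zero,
$$\limsup_{\lambda\downarrow0}\|z^\lambda(T)\|_{\rL^2(\Omega)}=\infty,$$
although the feedback is designed to make $z^\lambda(T)$ tend to zero.

\medskip\noindent\textbf{Step 3:} \emph{The threshold.} On $\X=\rL^2(0,\pi)$, replace $\Delta$ in \eqref{heat} by the spectral power $-(-\Delta)^s$, $s>0$. Then $\mu_j=j^{2s}$. By Theorem \ref{main}, the feedback converges for all data and all kernels satisfying (H0) if and only if
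$$2s+\alpha>2.$$
If $2s+\alpha\le2$ and there is instead a single instantaneous impulse, at time $t_1=\tau_1$, then the same convergence holds if and only if $t_1\le T/2$.

\end{document}
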